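# A data-rate theorem for distributed adaptive tracking of time-varying parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many bits a sensor network must exchange to track an $m$-dimensional Gaussian random walk with variation rate $\gamma$ in noise of level $\sigma$. The regressors are private, bounded and cooperatively exciting, and they may be correlated, nonstationary and generated by feedback. For slow variation, we show that the critical data rate is the drift-to-noise ratio $R_c=\gamma\sqrt m/\sigma$ bits per link per step, up to logarithmic factors, at every excitation level. Above this rate, an explicit protocol gives every sensor the accuracy of the centralized Kalman filter, up to an arbitrarily small fraction of the centralized minimax error. Far below it, no interactive protocol stays within a constant factor of that error. For weakly excited networks we also determine how the minimax error deteriorates. Over an explicit range of rates $R<R_c$, it grows like $\sqrt{R_c/R}$, up to logarithmic factors.

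## 1 Introduction

In distributed adaptive estimation, sensors with individually insufficient data cooperate to follow a drifting parameter. Guo [1] introduced a conditional excitation condition under which such a parameter can be tracked without independence or stationarity of the regressors. Xie and Guo [2] developed its cooperative form for networks that exchange real vectors.

Compressed versions of distributed least mean squares (LMS) were studied under independence assumptions in [3, 4]. Gan, Chen and Wang [5] recently removed those assumptions and bounded the tracking error of a differentially compressed LMS algorithm under cooperative excitation. Their bound concerns one recursion, and their compressors send at least one high-precision number at every step. It leaves open how much communication the tracking problem itself requires.

Known limits do not answer this question. The classical data-rate theorem [6] concerns boundedness, and its threshold is zero for a random walk. Causal rate-distortion bounds [7, 8, 9] and one-bit Kalman filters [10] assume that the observation matrices are known to everyone. Bounds for distributed statistical estimation [11, 12] concern a fixed parameter. In adaptive estimation the regressors are private and change with time, so a sensor does not know how its data should be combined with those of the others.

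This paper studies the minimax tracking error over all protocols and establishes three results.

1. A rate of $R_c=\gamma\sqrt m/\sigma$ times a polylogarithmic factor suffices to reproduce the accuracy of the centralized Kalman filter. This rate tends to zero with $\gamma$.
2. A rate of order $R_c$ is necessary, however weak the excitation. Weak excitation slows the optimal filter, which saves communication when the regressor statistics are fixed and known. For nonstationary regressors it saves none.
3. Below $R_c$, weakly excited networks obey a square-root law, which rate-distortion arguments do not detect.

The protocol expands the parameter path in temporal frequencies, treats low frequencies explicitly, and sketches high frequencies. It builds on accelerated coordinate descent [13], compression by common random projections [14], iterative sketching [15, 16], and the method of mixtures [17]. The converse combines a path-space Cramér–Rao argument in the spirit of [18] with an inequality of Hadar, Liu, Polyanskiy and Shayevitz [19]. Its main new ingredient is a chain of regressors, modulated alternately by two sensors on doubly exponentially separated time scales.

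Section 2 formulates the problem and Section 3 gives the protocol. Section 4 states the results and Section 5 proves them. Section 6 contains an example, and Section 7 concludes.

## 2 Problem formulation

### 2.1 Basic notations

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm, and we set $\|x\|_M^2=x^\top Mx$. Logarithms are natural and information is measured in nats. The letters $c,C$ denote positive constants that depend only on the number of sensors and may change from line to line.

### 2.2 Communication topology

There are $n\ge2$ sensors on a connected undirected graph. They share independent random seeds $v_1,v_2,\dots$, one per step.

At each step, every sensor sends each neighbor a binary word from a prefix-free set. The set may depend on the step, the seeds and the earlier words on that edge. The set containing only the empty word represents silence. Words and estimates $\hat\xi_{k,i}$ are arbitrary causal functions of the sensor's own data, the seeds and the words it has received. Such a rule is called a *protocol*.

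### 2.3 Observation model

At step $k\ge1$, sensor $i$ observes $(x_{k,i},y_{k,i})$, where
$$
y_{k,i}=x_{k,i}^\top\xi_k+d_{k,i},\qquad \xi_k=\xi_{k-1}+\gamma\omega_k\in\mathbb R^m. \tag{1}
$$
Here $\xi_0,\omega_k\sim N(0,I)$ and $d_{k,i}\sim N(0,\sigma^2)$. These variables, the seeds, and exogenous variables $u_1,u_2,\dots$ are mutually independent. Let $\mathscr F_k$ be generated by all of them up to step $k$.

**Assumption 1.** The regressors at step $k$ are measurable functions of $u_1,\dots,u_k$ and of all earlier observations and seeds. They satisfy $\|x_{k,i}\|\le1$.

**Assumption 2 (Cooperative excitation).** For an integer $h\ge1$, a constant $\beta>0$ and every $t\ge0$,
$$
\mathbb E\Big[\frac1{nh}\sum_{i=1}^n\sum_{k=t+1}^{t+h}x_{k,i}x_{k,i}^\top\,\Big|\,\mathscr F_t\Big]\ge\beta I\quad\text{a.s.}
$$

Assumption 1 allows feedback from past outputs, messages and estimates. Assumption 2 is the condition of [2, 5], written for bounded regressors.

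A regressor mechanism $\mathcal X$ satisfying both assumptions is *admissible*. A protocol may depend on the graph and on $m,\gamma,\sigma,\beta,h$, but not on $\mathcal X$. It has *rate $R$* if, for every admissible $\mathcal X$ and every directed link, the upper limit of the time-averaged expected word length is at most $R$. Define
$$
\mathcal E(\mathcal P,\mathcal X)=\limsup_{k\to\infty}\max_i\mathbb E\|\hat\xi_{k,i}-\xi_k\|^2,\qquad
\mathcal E^*(R)=\inf_{\mathcal P\text{ of rate }R}\ \sup_{\mathcal X}\mathcal E(\mathcal P,\mathcal X).
$$
Let $\mathcal E_{\rm KF}(\mathcal X)$ be the corresponding error of the centralized Kalman filter, which is the conditional mean given all sensors' data. Finally, put
$$
R_c=\frac{\gamma\sqrt m}{\sigma},\qquad \lambda=\frac{R_c}{R},\qquad \kappa=\frac1{m\beta},\qquad \mathcal E_0=\frac{\gamma\sigma m}{\sqrt\beta}.
$$
Taking traces in Assumption 2 gives $\kappa\ge1$. Large $\kappa$ means weak excitation.

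## 3 Compressed-communication distributed smoothing algorithm

The algorithm, the lemmas and all proofs use normalized units. Put $\Delta=\gamma/\sigma\le1$, divide $\xi$ by $\sqrt{\gamma\sigma}$, and divide $y,d$ by $\sigma$. Then
$$
y_{k,i}=\sqrt\Delta\,x_{k,i}^\top\xi_k+d_{k,i},\qquad \xi_k=\xi_{k-1}+\sqrt\Delta\,\omega_k, \tag{2}
$$
with standard Gaussian noises. Step $k$ occurs at *time* $k\Delta$. The quantity $\mathcal E_0$ becomes $m/\sqrt\beta$, and rate $R$ means $\sqrt m/\lambda$ bits per unit time.

The algorithm has a parameter $\ell\ge\log(e/\beta)$. We write "poly" for any quantity bounded by $e^{C\ell}$. We write $\eta=e^{-a\ell}$, where the constant $a$ is chosen last and as large as needed. Its value affects only the constants in the communication cost and in the conditions on $\Delta$.

### 3.1 Compression operators

**Quantized sums.** Each sensor rounds a number randomly and without bias to a grid of mesh $\eta_0=1/\mathrm{poly}$, saturating at a poly level. The results are added along a spanning tree and broadcast. One such sum takes $2n$ steps and $C\ell$ bits per link.

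**Gaussian sketches.** A sketch $S$ has $s$ rows and independent $N(0,1/s)$ entries, drawn from the seeds. For $E=S^\top S-I$ and a fixed vector $v$,
$$
\mathbb E[Ev]=0,\qquad \mathbb E[Evv^\top E]=\frac{\|v\|^2I+vv^\top}{s}\le\frac{2\|v\|^2}{s}I. \tag{3}
$$

The next lemma is the method of [13] with noisy derivatives.

**Lemma 1.** *Let $f(x)=\frac12x^\top Hx-g^\top x$ with $H\ge I$ and minimizer $x^*$. Let $L_j\ge H_{jj}$ be known, and put $\Sigma=\sum_j\sqrt{L_j}$. Using $t$ conditionally unbiased evaluations of partial derivatives, each of variance at most $\nu$, one can compute $z$ with*
$$
\mathbb E\|z-x^*\|^2\le2e^{-t/\Sigma}\|g\|^2+2\Sigma\nu .
$$

*Proof.* Put $\alpha=1/\Sigma$ and $p_j=\alpha\sqrt{L_j}$, and start from $x=z=0$. At each iteration set $w=(x+\alpha z)/(1+\alpha)$, draw $j$ with probability $p_j$, and obtain an estimate $\hat g$ of $\partial_jf(w)$. Update
$$
x^+=w-\frac{\hat g}{L_j}e_j,\qquad z^+=z'-\frac{\alpha\hat g}{p_j}e_j,\qquad z'=(1-\alpha)z+\alpha w .
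$$
Let $V=f(x)-f(x^*)+\frac12\|z-x^*\|^2$. Since $\alpha^2/p_j=p_j/L_j$, the squared derivatives cancel, and
$$
\mathbb EV^+\le f(w)-f(x^*)+\tfrac12\|z'-x^*\|^2-\alpha\langle\nabla f(w),z'-x^*\rangle+\nu .
$$
The inner-product term equals $\alpha\langle\nabla f(w),x^*-w\rangle+(1-\alpha)\langle\nabla f(w),x-w\rangle$. Strong convexity of $f$ and convexity of the squared norm give $\mathbb EV^+\le(1-\alpha)V+\nu$. Initially $V\le\|g\|^2$. ∎

### 3.2 Algorithm design

A *cell* consists of $\lceil1/\Delta\rceil$ consecutive steps. A *window* consists of steps $k_0+1,\dots,k_0+N$, forming a whole number of cells, and has length $W=N\Delta$. Let $q$ be the common estimate at step $k_0$. Put $\mu=c_1\beta W$, where $c_1$ is fixed after Lemma 3.

Expanding the increments in the orthonormal discrete cosine basis gives
$$
\xi_{k_0+k}=q+\mu^{-1/2}\theta_0+\sum_{j=1}^N\varphi_j(k)\theta_j,\qquad \theta_0=\sqrt\mu\,(\xi_{k_0}-q). \tag{4}
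$$
The vectors $\theta_1,\dots,\theta_N$ are independent $N(0,I_m)$, and
$$
\varphi_1(k)=\frac{k\sqrt W}{N},\qquad
\varphi_{j+1}(k)=\sqrt{\frac{2\Delta}N}\,\frac{\sin(\pi jk/N)}{2\sin(\pi j/2N)} .
$$
Thus $\varphi_j(k)^2\le2W/j^2$. The endpoint of the path is $q+F\theta$, where
$$
F\theta=\mu^{-1/2}\theta_0+\sqrt W\theta_1,\qquad \|F\|^2=p:=\mu^{-1}+W,\qquad \|F\|_F^2=mp .
$$

Stack the centered observations $y_{k,i}-\sqrt\Delta x_{k,i}^\top q$ into a vector $y$. Then $y=A\theta+d$ with $A=[A_0,\dots,A_N]$, and
$$
\|A_0\|_F^2\le\frac n{c_1\beta},\qquad \|A_j\|_F^2\le\frac{2nW^2}{j^2}\quad(j\ge1). \tag{5}
$$
Sensor $i$ knows its own rows $A^{(i)},y^{(i)}$. The network approximates $F\hat\theta$, where
$$
\hat\theta=H^{-1}A^\top y,\qquad H=I+A^\top A .
$$
Let $J=\lceil W/\sqrt m\rceil$, and split $A=[X,\Phi]$ with $X=[A_0,\dots,A_J]$. By (5),
$$
\|\Phi\|_F^2\le\tau:=2nW^2/J\le2n\sqrt m\,W .
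$$
Write $\hat\psi$ for the part of $\hat\theta$ corresponding to $\Phi$.

**Algorithm 1.** The parameters are $W,s\le\mathrm{poly}$ and a period $T$, rounded to a whole number of steps. The initial estimate is zero. At each multiple of $T$ after time $W$, the network processes the window that has just ended, using fresh seeds.

- *Step 1: Scaling.* Compute the integer $b=1+\sum_i\lceil\|A^{(i)\top}y^{(i)}\|\rceil$ with a prefix-free code of length $C\log(2b)$. Replace $y$ by $y/b$.
- *Step 2: Sketched iteration.* Draw independent sketches $S_0,S_1,\dots$. Put $\tilde A=[X,\Phi S_0^\top]$ and $\alpha_1=0$. For $1\le t<t_*:=\lceil\log s\rceil+2$, with $\psi_t=\Phi^\top\alpha_t$, compute
$$
y_t=y+\Phi(S_0^\top S_0-S_t^\top S_t)\psi_t,\qquad
w_t=(I+\tilde A^\top\tilde A)^{-1}\tilde A^\top y_t,\qquad
\alpha_{t+1}=y_t-\tilde Aw_t . \tag{6}
$$
Each sensor keeps its own entries of $y_t$ and $\alpha_t$. The vectors $S_0\psi_t$ and $S_t\psi_t$ require $2s$ quantized sums. The vector $w_t$ is computed by Lemma 1, with one quantized sum per derivative, in coordinates specified in Section 5.1.
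- *Step 3: Estimate update.* Compute $FA^\top\alpha_{t_*}$ by quantized sums, project it onto the ball of radius $\sqrt p$, and multiply by $b$. Call the result $o$. At the next multiple of $T$, every sensor adopts the estimate $q+o$.

All loops have predetermined lengths, and any undefined quantity is set to zero. The fresh sketches $S_t$ remove the bias caused by $S_0$, which matters when the regressors depend on past observations.

### 3.3 Recursive tracking error

Let $\mathscr D$ be generated by $\mathscr F_{k_0}$ and by the observations, seeds and exogenous variables of the window. Put
$$
\zeta=\mathbb E[\theta|\mathscr D]-\hat\theta,\qquad D^{\rm g}=\mathbb E\|F\theta-\mathbb E[F\theta|\mathscr D]\|^2 .
$$
Let $D_k$ be the mean-square error at step $k$. The estimate $q+o$ is used within time $2T$ of the end of its window. The later drift is independent of $(\theta,q,o)$, and $F\theta-\mathbb E[F\theta|\mathscr D]$ is orthogonal to functions of $\mathscr D$ and later seeds. Hence, while this estimate is in use,
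$$
D_k\le D^{\rm g}+2mT+2\mathbb E\|F\zeta\|^2+2\mathbb E\|o-F\hat\theta\|^2. \tag{7}
$$
Since $\mathscr D$ contains all the data, $D^{\rm g}$ is at most the Kalman filter's error at the end of the window.

## 4 Data-rate analysis

We first state four lemmas, which are proved in Section 5.

**Lemma 2.** *If $s\ge C(\tau+\ell)$, Steps 2 and 3 can be carried out with $C\ell^2\Upsilon$ quantized sums, where*
$$
\Upsilon=\min\{\sqrt{m/\beta},\,m^2\}+\sqrt m\,W\ell+s,
$$
*in such a way that*
$$
\mathbb E\big[\|o-F\hat\theta\|^2\,\big|\,\mathscr D\big]\le Cmp\|\hat\psi\|^2/s+\eta b^2 .
$$

Call a window *good* if $\Delta\sum_{k,i}x_{k,i}x_{k,i}^\top\ge\beta I/2$ on each of its cells. For a path $z=(z_0,\dots,z_N)$, define
$$
Q(z)=\sum_{k=1}^N\Big[\frac{\|z_k-z_{k-1}\|^2}{\Delta}+\Delta\sum_i(x_{k_0+k,i}^\top z_k)^2\Big].
$$

**Lemma 3.** *If $h\Delta\le1$, then, given $\mathscr F_{k_0}$, a window fails to be good with probability at most $mWe^{-\beta/(16h\Delta)}$. On a good window with at least $w$ cells, every path satisfies*
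$$
\|z_N\|^2\le C\big((\beta w)^{-1}+w\big)Q(z). \tag{8}
$$
*If, in addition, $z$ minimizes $Q$ among paths with the same $z_0$, then*
$$
\|z_N\|^2\le C_0(\beta W)^{-1}e^{-c\sqrt\beta W}Q(z). \tag{9}
$$

We fix $c_1=1/(8C_0)$.

**Lemma 4.** *The vector $\zeta$ minimizes $\zeta^\top H\zeta$ subject to $\zeta_0=\theta_0-\hat\theta_0$. The conditional covariance of $(\theta_1,\dots,\theta_N)$ given $\mathscr D$ is the inverse of the corresponding block of $H$. With $M=\zeta^\top H\zeta$,*
$$
\mathbb E[M^2|\mathscr F_{k_0}]^{1/2}\le\|\theta_0\|^2+Cm\ell,\qquad
\mathbb E\|\hat\psi\|^2\le2\tau+2\mathbb EM,\qquad
\mathbb Eb^2\le\mathrm{poly}\cdot(1+D_{k_0}).
$$

**Lemma 5.** *Two parties with independent inputs $I_1,I_2$ run a finite-round protocol with transcript $\Pi$. Suppose that one input determines $X\in[-1,1]^N$ and the other determines $Y\in[-1,1]^N$, and that each vector has independent centered coordinates. Then*
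$$
\mathbb E\big[\mathbb E[X^\top Y\mid I_1,\Pi]^2\big]\le2I(\Pi;X,Y).
$$

The main results are stated in the original units.

**Theorem 1 (Centralized accuracy).** *Let $0<\varepsilon\le1$ and $\ell=\log(e/(\beta\varepsilon))$. Suppose that $\gamma/\sigma\le c\varepsilon^2\beta/(h\ell^4)$. There is a protocol $\mathcal P$ of rate $C\varepsilon^{-2}\ell^5R_c$ such that, for every admissible $\mathcal X$,*
$$
\mathcal E(\mathcal P,\mathcal X)\le\mathcal E_{\rm KF}(\mathcal X)+\varepsilon\mathcal E_0\le C\mathcal E_0 .
$$

**Theorem 2 (Below the critical rate).** *Let $\lambda\ge1$ and $\ell=\log(e\lambda/\beta)$. If $\gamma/\sigma\le c\beta/(h\ell)$, then*
$$
\mathcal E^*(R)\le C\ell^4\,\mathcal E_0\Big[\sqrt\lambda+\lambda\min\Big\{1,\frac m{\sqrt\kappa}\Big\}\Big].
$$

**Theorem 3 (Converse).** *Let $m\ge4$, $\kappa\ge n$ and $R_c\le1$. Put $\epsilon_m=1/(2^{\lfloor m/2\rfloor+1}-2)\le1/6$. Then $\sup_{\mathcal X}\mathcal E_{\rm KF}(\mathcal X)\ge c\mathcal E_0$, and for every $R>0$ and $h\ge1$,*
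$$
\mathcal E^*(R)\ge c\,\mathcal E_0\Big[1+\frac{\lambda^{1/2-\epsilon_m}}{\log^2(e+\lambda)}+\frac\lambda{\sqrt\kappa}\Big].
$$
*This holds even if the regressors are required to be independent of the parameter and the noise.*

**Remark 1 (Critical rate).** The centralized minimax error is of order $\mathcal E_0$. By Theorem 1, the network comes within a factor $1+C\varepsilon$ of it at rate $C\varepsilon^{-2}\ell^5R_c$. By Theorem 3, coming within a factor $K\ge1$ requires $R\ge cR_c/K^4$.

**Remark 2 (Square-root law).** If $m\ge2\log_2\log_2(4\lambda)+2$, then $\lambda^{\epsilon_m}\le C$. If also $1\le\lambda\le\kappa/m^2$, Theorems 2 and 3 match up to logarithmic factors:
$$
\mathcal E^*(R)\approx\mathcal E_0\sqrt{\frac{R_c}{R}}=\frac{\gamma^{3/2}\sigma^{1/2}m^{5/4}}{\sqrt{\beta R}} .
$$
For larger $\lambda$, under the same condition on $m$, the bounds differ by at most $\min\{m,\sqrt\kappa,\sqrt\lambda\}$ times logarithmic factors. The term $\lambda/\sqrt\kappa$ is the classical rate-distortion floor [7, 9]. The middle term of Theorem 3 is new.

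**Remark 3.** In model (1), the per-sensor bound of [5] is at least of order $\sqrt\kappa\,\mathcal E_0$ for every tuning, and the algorithm's rate does not decrease with $\gamma$. On the other hand, that algorithm is recursive and computationally much cheaper, and its analysis allows non-Gaussian noise and unbounded regressors.

## 5 Proofs of the main results

### 5.1 Proof of Lemma 2

Fix the data. After Step 1 we have $\sum_i\|A^{(i)\top}y^{(i)}\|\le1$, and hence $\|\hat\theta\|\le1$. It suffices to prove the bound with $b=1$.

*Exact arithmetic.* Put
$$
K=I+AA^\top,\quad \alpha^*=K^{-1}y,\quad U=K^{-1/2}\Phi,\quad E_t=S_t^\top S_t-I,\quad Z=UE_0U^\top .
$$
Then $\hat\theta=A^\top\alpha^*$, $\|U\|\le1$ and $\|U\|_F^2\le\tau$.

The matrix $Z$ is the error of a sample covariance of $s$ Gaussian vectors with covariance $UU^\top$. By [20], for $u\ge1$ and $\tau+u\le s$, we have $\|Z\|\le C\sqrt{(\tau+u)/s}$ with probability at least $1-e^{-u}$. Together with the chi-square Chernoff bound, this shows that
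$$
\mathcal S=\{\|Z\|\le1/4,\ \|\Phi S_0^\top\|_F^2\le2\tau\}
$$
has probability at least $1-2e^{-cs}$. Write $\mathbb E'$ for expectation restricted to $\mathcal S$.

Let $e_t=K^{1/2}(\alpha_t-\alpha^*)$, so that $\psi_t=\hat\psi+U^\top e_t$. By (6), $(K+\Phi E_0\Phi^\top)\alpha_{t+1}=y_t$. Therefore
$$
e_{t+1}=Be_t-(I+Z)^{-1}UE_t\psi_t,\qquad B=(I+Z)^{-1}Z, \tag{10}
$$
and $\|B\|\le1/3$ on $\mathcal S$.

Since $\psi_1=0$, we have $e_2=-(I+Z)^{-1}UE_0\hat\psi$. By (3), $\mathbb E'\|e_2\|^2\le\|\hat\psi\|^2$ and
$$
\mathbb E'\|e_{t+1}\|^2\le\tfrac19\mathbb E'\|e_t\|^2+\frac{C\tau}s\big(\|\hat\psi\|^2+\mathbb E'\|e_t\|^2\big).
$$
Thus $\mathbb E'\|e_t\|^2\le\|\hat\psi\|^2$ and $\mathbb E'\|\psi_t\|^2\le4\|\hat\psi\|^2$ for $t\ge2$.

The output error is $FA^\top K^{-1/2}e_{t_*}$, and $\|A^\top K^{-1/2}\|\le1$. Unroll (10). Given $S_0$, the noise terms are martingale differences, so (3) gives
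$$
\mathbb E'\|FA^\top\alpha_{t_*}-F\hat\theta\|^2\le9^{2-t_*}p\|\hat\psi\|^2+C\sum_{j\ge0}9^{-j}\,\frac{mp\|\hat\psi\|^2}s\le\frac{Cmp\|\hat\psi\|^2}s .
$$

*Cost.* Work on $\mathcal S$. One quantized sum per coordinate gives numbers $L_j$ that exceed the diagonal entries of the Hessian by at most 2. A block of dimension $d$ and trace $t$ contributes at most $\sqrt{d(t+2d)}$ to $\Sigma$ in Lemma 1.

By (5), blocks $1,\dots,J$ contribute at most $C(m+\sqrt mW\ell)$. The sketched block contributes $Cs$, and block 0 contributes $C\sqrt{m/\beta}$.

If $m^2<\sqrt{m/\beta}$, we first change coordinates. Write $\tilde A=[A_0,A']$, so that $\|A'\|_F^2\le CW^2$. Put
$$
G=I+A_0^\top A_0,\quad \Gamma_i=A_0^{(i)\top}A'^{(i)},\quad V=G+n\sum_i\Gamma_i\Gamma_i^\top,\quad P=GV^{-1}G .
$$
Let $\Gamma=\sum_i\Gamma_i$ and $w=(w_0,w')$. Then $\Gamma\Gamma^\top\le V$ and $Gw_0+\Gamma w'=w_0+A_0^\top\tilde Aw$. Hence
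$$
\|w_0\|_P\le\|Gw_0+\Gamma w'\|_{G^{-1}}+\|\Gamma w'\|_{V^{-1}}\le\big(\|w_0\|^2+\|\tilde Aw\|^2\big)^{1/2}+\|w'\| .
$$
Also $\operatorname{tr}(P^{-1}G)=\operatorname{tr}(G^{-1}V)\le m+n\|A'\|_F^2$, because $A_0^{(i)}G^{-1}A_0^{(i)\top}\le I$.

The eigenvalues of $G$ and $V$ lie between 1 and poly. Thus $2m^2$ quantized sums give a common $\tilde P$ with $P/2\le\tilde P\le2P$. In the coordinates $(\tilde P^{1/2}w_0,w')/\sqrt5$, the Hessian is at least $I$ and block 0 contributes only $C(m+\sqrt mW)$.

In both cases $\Sigma\le C\Upsilon$. Running Lemma 1 for $C\ell\Upsilon$ iterations in each of the at most $C\ell$ solves gives the stated cost.

*Rounding and saturation.* First ignore saturation. Let $\delta_t$ be the difference between the computed and exact values of $e_t$, using the same sketches. For $s\ge C\tau$, the linear part of (10) contracts the $L^2(\mathcal S)$ norm by a factor $1/2$. Lemma 1 then gives
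$$
\|\delta_{t+1}\|_{L^2(\mathcal S)}\le\tfrac12\|\delta_t\|_{L^2(\mathcal S)}+\mathrm{poly}\cdot\eta_0\big(1+\|\delta_t\|_{L^2(\mathcal S)}\big).
$$
For sufficiently small $\eta_0=1/\mathrm{poly}$, rounding contributes at most $\eta/2$ to the claimed bound.

Every transmitted number has poly second moment on $\mathcal S$. This follows from the bounds on $e_t$, the Lyapunov bound in Lemma 1, and
$$
A^{(i)\top}\alpha^{*(i)}=A^{(i)\top}y^{(i)}-A^{(i)\top}A^{(i)}\hat\theta .
$$
By Markov's inequality, a poly saturation level makes the probability of saturation on $\mathcal S$ at most $\eta/(16p)$. The same bound holds for $\mathbb P(\mathcal S^c)$, after increasing $s$ by $C\ell$ if necessary, which changes the cost by a constant factor. On these events the projection limits the squared error to $4p$. Elsewhere it cannot increase the error, since $\|F\hat\theta\|\le\sqrt p$. ∎

### 5.2 Proof of Lemma 3

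We use the adapted matrix Chernoff bound [21, Theorem 3.1]. Suppose that adapted positive semidefinite $m\times m$ matrices have norms at most $r$, and that their conditional means sum to at least $uI$. Then their sum is at least $uI/2$, except with probability $me^{-u/(8r)}$.

Apply this to the $h$-step sums in a cell, with $r=nh$ and $u=n\beta/(2\Delta)$. A union bound over the cells gives the first claim.

Write $Q_{\mathcal I}$ for the part of $Q$ on an interval $\mathcal I$. Two values of $z$ in an interval of length $t$ differ by at most $\sqrt{tQ_{\mathcal I}}$. Combining this with the lower bound on the Gram matrix gives $\beta\|z_k\|^2\le CQ_{\mathcal I}$ throughout any cell $\mathcal I$.

If $\mathcal I$ consists of $w$ cells, one of them has energy at most $Q_{\mathcal I}/w$. Therefore
$$
\max_{\mathcal I}\|z_k\|^2\le C\big((\beta w)^{-1}+w\big)Q_{\mathcal I}. \tag{11}
$$
This proves (8). It also proves (9) for windows with fewer than $w_0=\lceil\beta^{-1/2}\rceil$ cells.

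For longer windows, let $Q_j$ be the energy after the first $jw_0$ cells. Multiply $z$ by a cutoff that decreases linearly from 1 to 0 over the next $w_0$ cells, denoted by $\mathcal I$, and then stays at 0. Minimality and (11) give
$$
Q_j\le2Q_{\mathcal I}+\frac2{w_0}\max_{\mathcal I}\|z_k\|^2\le C(Q_j-Q_{j+1}).
$$
Hence $Q_j\le e^{-cj}Q(z)$. Applying (11) to the last $w_0$ cells and decreasing $c$ gives (9). ∎

### 5.3 Proof of Lemma 4

Condition on $\mathscr F_{k_0}$ and on the seeds and exogenous variables of the window. Each row of $A$ is then a function of earlier entries of $y$. For any value $a$ of $\theta_0$, the joint density of $(\theta_1,\dots,\theta_N,y)$ is a constant times
$$
\exp\big(\tfrac12\|a\|^2-\tfrac12\|\theta\|^2-\tfrac12\|y-A\theta\|^2\big).
$$
Completing the square proves the statements about $\zeta$ and the covariance.

Integrating out $\theta_1,\dots,\theta_N$ shows that $y$ has density
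$$
g(y)\exp\big(\tfrac12\|a\|^2-\tfrac12M\big),\qquad M=\|a-\hat\theta_0\|_{H_s}^2 .
$$
Here $H_s$ is the Schur complement of $H$ on block 0, and $g$ does not depend on $a$. Averaging over $a\sim N(0,I)$ shows that $g\det(H_s)^{-1/2}$ is a probability density. Consequently,
$$
\mathbb E\big[e^{(M-\|\theta_0\|^2)/2}\det(H_s)^{-1/2}\,\big|\,\mathscr F_{k_0}\big]=1 .
$$
By (5), $\log\det H_s\le Cm\ell$. Thus $M>\|\theta_0\|^2+Cm\ell+u$ has conditional probability at most $e^{-u/2}$, which proves the first bound.

Let $\psi$ be the part of $\theta$ corresponding to $\Phi$. Its conditional covariance is at least $(I+\Phi^\top\Phi)^{-1}\ge I-\Phi^\top\Phi$. Hence $\mathbb E\|\mathbb E[\psi|\mathscr D]\|^2\le\tau$. Since $\|\zeta\|^2\le M$, the second bound follows.

Finally, $\mathbb E\|A^{(i)}\theta\|^2\le W(D_{k_0}+mW)$. The vector $A^{(i)\top}d^{(i)}$ is a martingale sum with second moment $\mathbb E\|A^{(i)}\|_F^2$. These facts and (5) give the third bound. ∎

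### 5.4 Proofs of Theorems 1 and 2

Associate with $\zeta$ the path $z_k=\mu^{-1/2}\zeta_0+\sum_j\varphi_j(k)\zeta_j$. Then $M=\mu\|z_0\|^2+Q(z)$ and $F\zeta=z_N$. By Lemma 4, this path minimizes $Q$ given $z_0$, so (9) applies on good windows.

On other windows, use $\|F\zeta\|^2\le pM$, conditional Cauchy–Schwarz, and $\Delta\le c\beta/(h\ell)$. Substituting Lemmas 2–4 into (7) gives
$$
D_k\le D^{\rm g}+2mT+\varrho\,(\mu D_{k_0}+Cm\ell)+\frac{Cmp\tau}s+\eta(1+D_{k_0}), \tag{12}
$$
where
$$
\varrho=\frac{2C_0e^{-c\sqrt\beta W}}{\beta W}+\frac{Cmp}s .
$$
If $\varrho\mu+\eta\le1/2$, then $D_k$ is bounded by induction, since $D^{\rm g}\le mW$. We may then take upper limits in (12). Write $\bar D=\limsup D_k$.

In both cases below, $\bar D\le\mathrm{poly}$. Step 1 therefore costs $C\ell$ expected bits in the long run, and one period costs at most $C\ell^3\Upsilon$ bits per link.

*Proof of Theorem 1.* Let $\varepsilon'=c_2\varepsilon$, with $c_2$ small. Up to rounding, take
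$$
W=\frac{C_1\ell}{\sqrt\beta},\qquad T=\frac{\varepsilon'}{\sqrt\beta},\qquad s=\frac{C_2\ell^2}{\varepsilon'}\sqrt{\frac m\beta}.
$$
Then $p\le C\ell/\sqrt\beta$, $p\mu\le C\ell^2$ and $\tau+m\ell\le C\ell\sqrt{m/\beta}$. Choosing $C_1$ and then $C_2$ large, (12) gives
$$
\bar D\le\limsup D^{\rm g}+3\varepsilon'm/\sqrt\beta+\varepsilon'\bar D .
$$

By Lemma 4, the norm of $\operatorname{Cov}(F\theta|\mathscr D)$ is the maximum of $\|z_N\|^2$ over paths with $z_0=0$ and $Q(z)\le1$. It is always at most $W$. On good windows it is at most $C/\sqrt\beta$, by (8). Hence $D^{\rm g}\le Cm/\sqrt\beta$, and so $\mathcal E_{\rm KF}\le\bar D\le Cm/\sqrt\beta$. Since $\limsup D^{\rm g}\le\mathcal E_{\rm KF}$, the error bound follows for small $c_2$.

Here $\Upsilon\le C\varepsilon^{-1}\ell^2\sqrt{m/\beta}$. The rate per step is therefore
$$
C\ell^3\Upsilon\Delta/T\le C\varepsilon^{-2}\ell^5R_c .
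$$
The computation takes time $C\ell^2\Upsilon\Delta$, which is at most $T$ by the condition on $\gamma/\sigma$. ∎

*Proof of Theorem 2.* The network now processes a short window and ignores the rest of each period. Put $\Upsilon_0=\min\{\sqrt{m/\beta},m^2\}\ge m$. Up to rounding, take
$$
W=\max\{1,(\beta\lambda)^{-1/2}\},\qquad s=C_2(\sqrt mW+m\ell),\qquad T=C_3\ell^4\lambda\Big(W+\frac{\Upsilon_0}{\sqrt m}\Big).
$$
Then $p\le C/(\beta W)$. For large $C_2$, the choice of $c_1$ gives $\varrho\mu+\eta\le1/2$.

Also $\Upsilon\le C\ell(\Upsilon_0+\sqrt mW)$. For large $C_3$, the computation fits in one period and uses at most $\sqrt m/\lambda$ bits per unit time. By (12),
$$
\bar D\le C\Big(mT+\frac{m\ell}{\beta W}\Big)\le C\ell^4\Big(m\sqrt{\lambda/\beta}+\lambda\sqrt m\,\Upsilon_0\Big).
$$
Dividing by $m/\sqrt\beta$ gives the theorem. ∎

### 5.5 Proof of Lemma 5

Let $X',Y'$ be sign vectors whose coordinate pairs are independent, with uniform marginals and correlation $\rho$. For every interactive protocol with private randomness, [19, inequality (10)] states that
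$$
D\big(P^\rho_{X'\Pi}\,\big\|\,P^0_{X'\Pi}\big)\le\rho^2I(\Pi;X',Y').
$$
The likelihood ratio on the left equals $1+\rho\,\mathbb E_0[X'^\top Y'|X',\Pi]+O(\rho^2)$, uniformly. Independent inputs remain independent given a transcript. Letting $\rho\to0$ therefore gives, for independent uniform signs,
$$
\mathbb E\big(X'^\top\mathbb E[Y'|\Pi]\big)^2\le2I(\Pi;X',Y').
$$

By symmetry, assume that $I_1$ determines $X$. Round each coordinate of $X$ and $Y$ independently and without bias to a sign. The resulting $X',Y'$ are independent and uniform. Each party can sample its input given its sign vector, so the last inequality applies.

Now $\mathbb E[Y'|\Pi]=\mathbb E[Y|\Pi]$ and $\mathbb E[X^\top Y|I_1,\Pi]=X^\top\mathbb E[Y|\Pi]$. Jensen's inequality and data processing finish the proof. ∎

### 5.6 Proof of Theorem 3

Partition time into intervals $(t_0,t_0+T]$ of equal length $T\ge1$, rounded up to a whole number of steps. Let $\Pi$ be the words on the links of sensor 1 during an interval. For infinitely many intervals,
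$$
\mathbb E\,\mathrm{length}(\Pi)\le C\sqrt m\,T/\lambda. \tag{13}
$$
By Kraft's inequality, the same bound holds for the entropy of $\Pi$ given any $\sigma$-field containing the seeds and the earlier words. We bound the error of sensor 1 at the end of such an interval.

**Step 1: An integration-by-parts identity.** Suppose that the regressors are exogenous. Let $z_k$ be a bounded path, determined by the exogenous variables and vanishing at time $t_0$. Within the interval, shift
$$
\omega_k\mapsto\omega_k+\epsilon\,\frac{z_k-z_{k-1}}{\sqrt\Delta},\qquad d_{k,i}\mapsto d_{k,i}-\epsilon\sqrt\Delta\,x_{k,i}^\top z_k .
$$
All observations and estimates are unchanged, while $\xi_k$ moves by $\epsilon z_k$.

Suppose that one coordinate of $z$ ends at 1, and let $e$ be the final value of $\xi-\hat\xi$ in that coordinate. Differentiating the Gaussian change of measure at $\epsilon=0$ gives
$$
\mathbb E[eS]=1,\qquad S=\sum_k\frac{(z_k-z_{k-1})^\top\omega_k}{\sqrt\Delta}-\sqrt\Delta\sum_{k,i}(x_{k,i}^\top z_k)d_{k,i}. \tag{14}
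$$
Write $\chi(t)=(t-t_0)/T$.

**Step 2: The first and third terms.** Let all regressors have independent uniform entries $\pm\sqrt\beta$. Take $z=\chi e_j$ and $T=\beta^{-1/2}$. Then $\mathbb ES^2\le1/T+n\beta T$, so (14) gives $\mathbb Ee^2\ge c/\sqrt\beta$ in every coordinate. This holds for every estimator, including the Kalman filter, and proves the first term. We may now assume that $\lambda$ exceeds a large constant.

Next, let sensor 2 use a uniformly random coordinate vector at each step, and let all other regressors vanish. This is admissible because $\kappa\ge n$. Take $T=c\lambda\sqrt m$, so that (13) is at most $m$ bits.

Given the past, the seeds and sensor 1's noise, the parameter increment is $N(0,TI)$. The Gaussian rate-distortion bound gives error at least $mT/4$. This is $c(m/\sqrt\beta)\lambda/\sqrt\kappa$, the third term.

**Step 3: A chain of modulated regressors.** Let $L\ge1$ be the largest integer such that
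$$
2L+2\le m\qquad\text{and}\qquad\Lambda:=\lambda^{1/(2^{L+1}-1)}\ge2 .
$$
Then $\Lambda\le8\lambda^{2\epsilon_m}$ and $L^7\le C\log\lambda$. Put $\Gamma=L^5\Lambda\log^2\lambda$.

If $\kappa<\lambda\Gamma$, then $\lambda/\sqrt\kappa\ge\sqrt{\lambda/\Gamma}$, and Step 2 already gives the middle term. Assume therefore that $\kappa\ge\lambda\Gamma$, and define
$$
\delta^2=\frac{2n(L+1)^2}\kappa,\qquad P_j=\sqrt m\,\Lambda^{2^j-1}\quad(0\le j\le L),\qquad T=\sqrt{\frac\lambda{\beta\Gamma}} .
$$
These satisfy
$$
\delta\le1,\qquad P_j\ge2P_{j-1},\qquad \frac{P_j}{P_{j-1}^2}=\frac\Lambda{\sqrt m},\qquad P_L^2=\frac{m\lambda}\Lambda\le T^2. \tag{15}
$$

Form $m'=\lfloor m/(2L+2)\rfloor$ groups of coordinates. Regard each group as complex numbers $\xi^0,\dots,\xi^L$. Independently for each group, draw uniform signs $\varsigma_{j,l}$, and set
$$
a_j(t)=\sum_{l\ge0}\varsigma_{j,l}\,g_{j,l}(t),\qquad
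g_{j,l}(t)=\mathrm i^{\,l}\cos\Big(\frac\pi2\Big(\frac t{P_j}-l\Big)\Big)\mathbf 1\{|t/P_j-l|\le1\}.
$$
This is a minimum-shift-keying waveform. It has modulus 1 and Lipschitz constant $\pi/(2P_j)$.

With $\delta_L=\delta$ and $\delta_j=1$ for $j<L$, define
$$
f_0=\xi^0/\sqrt2,\qquad f_j=\big(\xi^{j-1}-\delta_ja_j(t)\xi^j\big)/\sqrt2\quad(1\le j\le L).
$$
The real and imaginary parts of the $f_j$ are linear forms of norm at most 1. Give the even levels to sensor 1 and the odd levels to sensor 2. Give sensor 1 the leftover coordinate forms as well.

At each step, each of these two sensors independently selects its regressor. It takes each of its forms with probability $1/m$, and zero with the remaining probability. All other sensors have zero regressors.

Since $|\xi^j|\le(\sqrt2/\delta)\sum_{i\le j}|f_i|$, we have
$$
\sum_j|\xi^j|^2\le\frac{2(L+1)^2}{\delta^2}\sum_j|f_j|^2
$$
for every choice of signs. Thus Assumption 2 holds for every $h\ge1$.

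**Step 4: The score.** Fix a group. Use (14) with the path supported on that group and given by
$$
z^L=\chi,\qquad z^j=\delta\chi\,a_{j+1}\cdots a_L\quad(0\le j<L).
$$
This path is annihilated by $f_1,\dots,f_L$. Write $S=S_{-1}+S_0+\dots+S_L$. Here $S_j$ is the drift term of coordinate $\xi^j$, and $S_{-1}$ is the noise term. The latter involves only the steps at which sensor 1 selects a form of $f_0$ in this group. By (15),
$$
\mathbb ES_L^2=1/T,\qquad \mathbb ES_{L-1}^2\le C\delta^2T/P_L^2. \tag{16}
$$

Let $\mathscr H$ be generated by the seeds, the whole parameter path, the selection indices, the noises up to time $t_0$, and all signs $\varsigma_{j,l}$ with $(l-1)P_j\le t_0$. All data and words up to $t_0$ are $\mathscr H$-measurable.

Let $I_1$ consist of the remaining even-level signs and the later noises of sensor 1. Let $I_2$ consist of the remaining odd-level signs and the later noises of the other sensors. Given $\mathscr H$, these are independent inputs of a two-party protocol with transcript $\Pi$.

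The error $e$ in $\operatorname{Re}\xi^L$ is determined by $(\mathscr H,I_1,\Pi)$. Hence (14) gives
$$
\mathbb Ee^2\ge1/\mathcal J(S),\qquad \mathcal J(S):=\mathbb E\big[\mathbb E[S|\mathscr H,I_1,\Pi]^2\big]. \tag{17}
$$
Note that $\sqrt{\mathcal J}$ is a seminorm bounded by the $L^2$ norm.

**Step 5: The remaining terms are correlations between the two parties.** Fix $1\le r\le L$. Expanding $a_r$ gives
$$
S_{r-2}=\sum_l\varsigma_{r,l}Y_l ,
$$
where $Y_l$ is $S_{r-2}$ with $a_r$ replaced by $g_{r,l}$. At most $CT/\sqrt m$ terms are nonzero.

Put $V=\delta^2\Lambda/\sqrt m$. We claim that
$$
\mathbb E\exp\big(|Y_l|/\sqrt V\big)\le C. \tag{18}
$$

For $r\ge2$, the function $\delta\chi a_{r-1}g_{r,l}a_{r+1}\cdots a_L$ has Lipschitz constant $C\delta/P_{r-1}$ and support of length at most $2P_r$. Given the signs, $Y_l$ is therefore Gaussian with variance at most $C\delta^2P_r/P_{r-1}^2=CV$.

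For $r=1$, given the signs, $Y_l$ is a sum of at most $3P_1/\Delta$ independent terms. Each vanishes unless one of two forms is selected, and is then Gaussian with variance at most $\delta^2\Delta$. Since $R_c\le1$, we have $\delta^2\Delta\le V$. Hence
$$
\mathbb Ee^{\pm Y_l/\sqrt V}\le\Big(1+\frac{2\delta^2\Delta}{mV}\Big)^{3P_1/\Delta}\le e^6 .
$$
This proves (18).

Remove the at most three nonzero terms with $(l-2)P_r\le t_0$. Their sum has second moment at most $CV$. In the other terms, replace $Y_l$ by
$$
\bar Y_l=Y_l\,\mathbf 1\{|Y_l|\le2\sqrt V\log\lambda\}.
$$
By (18) and independence of the signs $\varsigma_{r,l}$, the change has second moment at most $CVT/(\lambda\sqrt m)$.

Enlarge $\mathscr H$ to $\mathscr H_r$ by revealing all signs of levels above $r$, in all groups. This can only increase $\mathcal J$, and the two inputs remain conditionally independent.

Given $\mathscr H_r$, the variable $Y_l$ is linear in the level-$(r-1)$ signs if $r\ge2$, and in the noises of sensor 1 if $r=1$. In either case it is symmetric, and it belongs to the party that does not hold $\varsigma_{r,l}$. The signs or noises involved are supported in $[(l-2)P_r,(l+2)P_r]$. Within a residue class of $l$ modulo 5, the $\bar Y_l$ are thus conditionally independent and centered.

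For each class, Lemma 5 gives
$$
\mathcal J\Big(\sum_l\varsigma_{r,l}\bar Y_l\Big)\le8V\log^2\lambda\cdot I\big(\Pi;(\varsigma_{r,l},\bar Y_l)_l\,\big|\,\mathscr H_r\big).
$$
Given $\mathscr H_r$, different groups use disjoint sets of independent signs and noises. These mutual informations therefore sum over the groups to at most $H(\Pi|\mathscr H_r)$.

Using (13) and $m'\ge m/(4L+4)$, and writing avg for the average over groups, we obtain
$$
\operatorname{avg}\mathcal J(S_{r-2})\le CV\Big(1+\frac{LT\log^2\lambda}{\lambda\sqrt m}\Big). \tag{19}
$$

**Step 6: Conclusion.** Combine (15), (16) and (19), and use $\delta^2\le CL^2m\beta$:
$$
\operatorname{avg}\mathcal J(S)\le C\Big(\frac1T+\frac{\beta\Gamma T}\lambda+L^4\Lambda\beta\sqrt m\Big)\le\frac CT .
$$
The last inequality uses the choice of $T$ and $L^4\Lambda\beta\sqrt m\,T\le C\sqrt{\lambda\Gamma/\kappa}\le C$.

By (17) and convexity of $x\mapsto1/x$, the error of sensor 1 is at least
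$$
c\,m'T\ge\frac{cm}{\sqrt\beta}\sqrt{\frac{\lambda}{L^7\Lambda\log^2\lambda}}\ge\frac{cm}{\sqrt\beta}\cdot\frac{\lambda^{1/2-\epsilon_m}}{\log^2\lambda}.
$$
The largest of the three lower bounds is at least one third of their sum, which proves the theorem. ∎

## 6 An illustrative example

This example shows how much communication can be saved when the regressor statistics are fixed and known. Suppose that the regressors are exogenous and i.i.d. in time, and that every sensor knows
$$
\bar S=\sum_i\mathbb E\,x_{k,i}x_{k,i}^\top\ge n\beta I .
$$
On consecutive windows of length $W=\beta^{-1/2}$, compute
$$
q^+=q+(W\bar S)^{-1}\sqrt\Delta\sum_{k,i}x_{k,i}\big(y_{k,i}-\sqrt\Delta\,x_{k,i}^\top q\big).
$$
This equals the average of $\xi$ over the window plus two martingale terms. The noise term has second moment at most $m/\sqrt\beta$. The term due to fluctuations of the Gram matrix has second moment at most $C\Delta\beta^{-3/2}(D_{k_0}+mW)$. For $\Delta\le c\beta^{3/2}$, the steady-state error in the original units is therefore at most $C\mathcal E_0$.

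Each window needs only $m$ sums, each of $C\log(e/\beta)$ expected bits. The rate is thus $CR_c\log(e/\beta)/\sqrt\kappa$, which decreases as the excitation weakens.

At the same rate and excitation level, Theorem 3 shows that the modulated regressors of Section 5.6 force an error of at least $\kappa^{1/4-\epsilon_m/2}\mathcal E_0$, up to logarithmic factors, for large $\kappa$. Allowing unknown, time-varying regressor statistics leaves the order of the centralized minimax error unchanged, but multiplies the rate needed to attain it by about $\sqrt\kappa$.

## 7 Concluding remarks

For slow Gaussian drift and a fixed network, the critical average data rate for distributed adaptive tracking is $\gamma\sqrt m/\sigma$, up to logarithmic factors. This holds under cooperative excitation with correlated, nonstationary and feedback-generated regressors. Below the critical rate, the minimax error follows a square-root law in the range given in Remark 2.

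Several questions remain open. At still lower rates, the bounds may differ by a factor of up to $m$, apart from logarithms. The logarithmic factors and the dependence on the network size have not been optimized. The protocol also stores a window of data, and we do not know whether a recursion with $O(m)$ memory can operate at the critical rate.
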